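# The Critical Weight Exponent for Modified k-Spatial Medians Clustering of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified k-spatial medians clustering selects the number of clusters by minimizing $k^\varepsilon W_k$, where $W_k$ is the least mean distance to $k$ centers. We find how large $\varepsilon$ must be, asymptotically in the dimension $p$, if the population criterion is never to split a single cluster, whatever the value of $k$. For log-concave clusters with identity covariance the answer is $(1+o(1))\log p/(2p)$. Any fixed larger multiple of $\log p/(2p)$ also recovers a fixed number of such clusters, with fixed mixing weights, at a separation of order $\sqrt{\log p}$. For Marriott's determinant criterion the critical exponent over all log-concave distributions is $(1+o(1))\log p$. These results follow from a dimension-free inequality, with the best leading constant, between mutual information and the between-cluster variance of a log-concave vector.

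*Keywords:* Cluster analysis; k-spatial medians clustering; Number of clusters; Log-concave distribution; Rate distortion; Stochastic localization.

## 1. INTRODUCTION

Let $X$ have distribution $F$ on $R^p$, and put

$$W_k(F)=\inf_{a_1,\dots,a_k}E\min_{1\le j\le k}|X-a_j|,$$

where $|\cdot|$ is the Euclidean norm. Since $W_k$ decreases with $k$, it cannot select the number of clusters by itself. The procedure of Jhun and Jin (2000) consists of

(i) finding the $k$ that minimizes $w(k)W_k$ for a weight function $w(k)=k^\varepsilon$, and

(ii) partitioning the space by the nearest of the $k$ optimal centers.

Weighted k-means procedures of this kind were studied by Gaenssler (1988) and Rost (1995). The outcome depends on the exponent. Marriott (1971) multiplied the determinant of the within-cluster covariance by $k^2$, and Krzanowski and Lai (1988) multiplied its trace by $k^{2/p}$. Both choices come from subdividing a uniform distribution. To treat general distributions, Jhun and Jin introduced the exponents

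$$\varepsilon_k(F)=\frac{\log\{W_1(F)/W_k(F)\}}{\log k},\qquad k\ge2,$$

and used the average of $\varepsilon_2,\dots,\varepsilon_K$. One cluster is strictly preferred to $k$ clusters exactly when $\varepsilon>\varepsilon_k(F)$, so this average can never make $k=1$ the unique minimizer. To leave a homogeneous population undivided, $\varepsilon$ must be at least

$$\bar\varepsilon(F)=\sup_{k\ge2}\varepsilon_k(F).$$

Following Tibshirani et al. (2001), we regard a distribution with a log-concave density as a single cluster. For k-means they showed that the uniform distribution is least favourable on the line, and that in higher dimensions only distributions supported on a line can be least favourable. The spread of the covariance matrix must therefore enter any useful bound.

The orders of magnitude in this problem are accessible by recent results in convex geometry. The Gaussian comparison of Eldan and Lehec (2014) became optimal in order with the third moment bound of Letwin (2026). The coupling of Brazitikos (2026, Corollary 1.3) yields Theorem 2.1 below with an unspecified constant in place of $1+\gamma$. Paouris and Pathak (2026) showed that simplices are extremal for related covering problems, also up to constants. The rate distortion bounds of Marsiglietti and Kostina (2018) have an additive error proportional to the dimension, which exceeds the rates relevant here. None of these results identifies the threshold.

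In this paper we determine the threshold with its constant. Among log-concave distributions with identity covariance, the largest value of $\bar\varepsilon$ is $(1+o(1))\log p/(2p)$, and independent exponential coordinates attain it asymptotically. The main step is a sharp bound on the variance of a log-concave vector that a given amount of information can explain. Section 2 states the results, Section 3 gives extremal examples, and the proofs are in the Appendix.

## 2. THE CRITICAL EXPONENT

For a random variable $U$, which one may think of as a cluster label, let $I(X;U)$ be the mutual information in nats, and let

$$B(X,U)=E\,\big|E[X\mid U]-EX\big|^2$$

be the between-cluster variance. If $U$ takes $k$ values, then $I(X;U)\le\log k$. We write $\|\cdot\|$ for the operator norm.

**Theorem 2.1.** *For every $\gamma>0$ there is a number $L_0$, depending only on $\gamma$, with the following property. For every log-concave $X$ in any dimension, with covariance matrix $\Sigma$, every $U$ and every $L\ge L_0$,*

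$$B(X,U)\le(1+\gamma)\,L\,\|\Sigma\|\,I(X;U)+e^{-L}\operatorname{tr}\Sigma. \tag{2.1}$$

*The factor $1+\gamma$ cannot be replaced by a constant smaller than $1$.*

**Proof:** See Appendix, and Example 3.2 for the last assertion. □

Taking $L=\log(1/R)$ gives a statement about rate distortion. A description of a log-concave vector with identity covariance by $R$ nats per coordinate leaves a mean squared error per coordinate of at least

$$1-(1+o(1))R\log(1/R)\qquad(R\to0),$$

uniformly in the distribution and in the dimension.

Now let $r=\operatorname{tr}\Sigma/\|\Sigma\|$ be the effective rank. It equals $p$ when $\Sigma$ is a multiple of the identity.

**Theorem 2.2.** *For every $\gamma>0$ there is $r_0$ such that every log-concave $F$ of effective rank $r\ge r_0$ satisfies*

$$W_k(F)\ge k^{-(1+\gamma)\log r/(2r)}\sqrt{\operatorname{tr}\Sigma}\qquad\text{for all }k\ge2. \tag{2.2}$$

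*In particular $\bar\varepsilon(F)\le(1+\gamma)\log r/(2r)$. Over log-concave $F$ on $R^p$ with identity covariance,*

$$\sup_F\bar\varepsilon(F)=(1+o(1))\frac{\log p}{2p}\qquad(p\to\infty).$$

**Proof:** See Appendix. □

The k-means cost is at least $W_k^2$. Hence (2.2) and Example 3.2 also show that its critical exponent over the same class is $(1+o(1))\log p/p$, in place of $2/p$. Marriott's criterion is affine invariant, and for it no condition on the covariance is needed.

**Theorem 2.3.** *Let $\alpha_p$ be the smallest $\alpha$ such that*

$$k^\alpha\det E\operatorname{Cov}(X\mid U)\ge\det\operatorname{Cov}(X)$$

*for every log-concave $X$ in $R^p$, every $k\ge2$ and every $U$ with $k$ values. Then $\alpha_p=(1+o(1))\log p$.*

**Proof:** See Appendix. □

### Choice of the weight function

The exponent that protects one cluster also recovers several. Fix $m\ge1$ and positive weights $\pi_1,\dots,\pi_m$ with sum one. Let $F=\sum_i\pi_iF_i$, where $F_i$ is log-concave on $R^p$ with mean $\mu_i$ and identity covariance. The components may have different shapes. We measure their separation by

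$$D_k=\min_{a_1,\dots,a_k}\sum_i\pi_i\min_j|\mu_i-a_j|^2.$$

**Theorem 2.4.** *Let $c,c'>0$ and $w(k)=k^{c\log p/(2p)}$. The following hold for $p\ge p_0(m,\pi,c,c')$.*

(i) *If $1<c<c'$ and $D_k\ge c'\log(m/k)\log p$ for every $k<m$, then $m$ is the unique minimizer of $w(k)W_k(F)$ over all positive integers $k$.*

(ii) *If $c'<c$ and $D_k\le c'\log(m/k)\log p$ for some $k<m$, then $m$ is not a minimizer.*

(iii) *If $c<1$ and every $F_i$ is a translate of the law of $p$ independent standard exponential variables, then $m$ is not a minimizer, wherever the means lie.*

**Proof:** See Appendix. □

For the empirical distribution $F_n$, the difference $|W_k(F_n)-W_k(F)|$ is at most the $L_1$ Wasserstein distance between $F_n$ and $F$, which tends to zero almost surely. Thus in case (i) the sample procedure with any fixed upper bound $K\ge m$ selects $m$ for all large $n$, almost surely.

## 3. EXAMPLES

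**Example 3.1** For the standard normal distribution, inequality (A.15) below gives $W_k\ge\sqrt p\,(\sqrt2k)^{-1/p}$. Hence $\bar\varepsilon\le3/(2p)$. A weight function calibrated on normal clusters misses the factor $\log p$. □

**Example 3.2** Let $X$ have $p$ independent standard exponential coordinates. Take $s$ disjoint blocks of $q\ge3$ coordinates, and let $U$ record the position of the maximum in each block. Then $U$ has $q^s$ values. Each block maximum is independent of $U$ and has mean $1+\frac12+\dots+\frac1q\ge\log q$. Therefore

$$B(X,U)\ge s(\log q-1)^2. \tag{3.1}$$

With $s=1$, $q=p$ and $L=\log p$, this proves the last assertion of Theorem 2.1. It also gives $W_p^2\le p-(\log p-1)^2$.

More generally, suppose that $\log k/\log p\to\infty$ and $\log k/p\to0$. Take $q=\lfloor p/\log k\rfloor$ and $s=\lfloor\log k/\log q\rfloor$, and compare (3.1) with (2.1) at $L=\log(p/\log k)$. The largest between-cluster variance of $k$ groups, over log-concave distributions with identity covariance, is then

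$$(1+o(1))\log k\,\log(p/\log k).\qquad\square$$

**Example 3.3** For two components of equal weight whose means are a distance $\Delta$ apart, $D_1=\Delta^2/4$. When $c>1$, Theorem 2.4 locates the threshold for selecting two clusters at $\Delta^2\sim4c\log2\,\log p$. The radius of each cluster is about $\sqrt p$. □

## 4. CONCLUSIONS

For log-concave clusters with a common spherical covariance, the power weight function has a threshold at $\varepsilon=\log p/(2p)$. Below it, some clusters are split however far apart they lie. Above it, the criterion finds the true number of clusters under the separation in Theorem 2.4, with no upper bound on $k$.

The results are asymptotic and concern the population criterion. We have not obtained a useful numerical value of $L_0$, nor shown that the exponential distribution is exactly extremal in a fixed dimension.

## APPENDIX

We also use $|\cdot|$ for the Hilbert–Schmidt norm of a matrix or tensor, and put $\|Y\|_2=(E|Y|^2)^{1/2}$. A scalar may stand for that multiple of the identity. Functions of a symmetric matrix are defined spectrally, and $\#(A,\lambda)$ is the number of eigenvalues of $A$ above $\lambda$. We write $Y\prec Y'$ if $Ef(Y)\le Ef(Y')$ for all convex $f$.

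The following results are quoted. In (F1) and (F2), $X$ is log-concave in $R^p$ with covariance $\Sigma$, and $C$ is universal. In (F3) and (F4), $X$ is also centered with identity covariance.

**(F1)** $\operatorname{Var}f(X)\le C\|\Sigma\|E|\nabla f(X)|^2$ (Bizeul et al., 2026, Theorem 1.1).

**(F2)** The differential entropy satisfies $\operatorname{Ent}(X)\ge\frac12\log\det\Sigma-Cp$. This is the slicing theorem of Klartag and Lehec (2025).

**(F3)** $\operatorname{Var}\langle HX,X\rangle\le8|H|^2$ for symmetric $H$ (Letwin, 2026, Theorem 1.2).

**(F4)** For a class of regular laws, which approximate all others in moments of order at most four, there is a symmetric matrix $\Gamma=\Gamma(X)$ such that

$$E\Gamma=1,\qquad E\operatorname{tr}(H\Gamma H\Gamma)\le2|H|^2,\qquad EX_iX_jX_l=2E(\Gamma_{ij}-\delta_{ij})X_l$$

for symmetric $H$ (Letwin, 2026, Lemma 2.3 and Theorem 2.5; Chen and Klartag, 2026, Lemma 3.7 and the proof of Theorem 1.2).

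**(F5)** Call $Y$ $t$-strongly log-concave if its density, on a subspace, is $e^{-t|y|^2/2}$ times a log-concave function. Orthogonal projections preserve this property. It implies $\operatorname{Cov}Y\preceq1/t$ and $Y-EY\prec N(0,1/t)$ (Brascamp and Lieb, 1976; Hargé, 2004).

**(F6)** If $\beta$ is a Brownian motion and $A(t)$ is adapted and symmetric, with $\|A(t)\|\le1/t$, then $\int_s^tA\,d\beta\prec N(0,1/s-1/t)$ conditionally on the past at time $s$. To see this, add $\int_s^t(u^{-2}-A(u)^2)^{1/2}d\beta'(u)$ for an independent Brownian motion $\beta'$, as in Eldan and Lehec (2014).

### Proof of Theorem 2.1

We observe $X$ through Gaussian noise. This is the stochastic localization of Eldan (2013), in the form of Lee and Vempala (2017). Let $b(t)$ be the variance that $U$ still explains at time $t$. The information is at least $\frac12\int b(t)\,dt$, and $t^2b(t)$ does not decrease. So it suffices to keep $b(t)$ near $b(0)$ until about time $1/L$.

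The function $b$ falls quickly only along large eigenvalues of the conditional covariance. Counting these eigenvalues controls $b$ until time $1/(2L)$, which loses a factor of two. Between $1/(2L)$ and $1/L$ there may be many large eigenvalues. We show that their directions carry almost none of $b(0)$, and we discard them as they appear.

**Part 1. Tensor and matrix estimates.** For a symmetric 3-tensor $T$, let $T[y]$ be the matrix $(\sum_lT_{ijl}y_l)$. Call $T$ *$\sigma$-regular* if

$$\sum_lT[e_l]^2\preceq2\sigma^2,\qquad\Big|\sum_lT[e_l]HT[e_l]\Big|\le\sigma^2|H|\quad\text{for all matrices }H.$$

By symmetry, the first condition says that $|T[y]|^2\le2\sigma^2|y|^2$ for all $y$.

**Lemma A.1.** *Let $A,T,\kappa$ be the cumulants of orders 2, 3 and 4 of a log-concave law on a subspace of $R^p$. Let $T^\lambda,\kappa^\lambda$ result from applying the projection $1(A\le\lambda)$ to every index.*

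(i) *In an eigenbasis of $A$ we have $T_{ijl}^2=\lambda_i\lambda_j\lambda_l\,\xi_{ijl}^2$, where $\xi$ is symmetric and $\sum_{j,l}\xi_{ijl}^2\le8$.*

(ii) *$T^\lambda$ is $2\lambda^{3/2}$-regular.*

(iii) *As a $p\times p^3$ or a $p^2\times p^2$ matrix, $\kappa^\lambda$ has norm at most $C\lambda^2$.*

(iv) *$|T-T^\lambda|^2\le C\|A\|^3\#(A,\lambda)$ and $|\kappa-\kappa^\lambda|^2\le C\|A\|^4\#(A,\lambda)$.*

*Proof.* Let $X$ be the standardized vector, with cumulants $\xi$ and $\kappa_0$. By (F3),

$$|\xi[u]|^2=\operatorname{Cov}(\langle u,X\rangle,\langle\xi[u]X,X\rangle)\le\sqrt8\,|u|\,|\xi[u]|.$$

This gives (i) and the first condition in (ii). For any matrix $R$, (F4) and Bessel's inequality give

$$\sum_l|R^\top\xi[e_l]R|^2\le4E|R^\top(\Gamma-1)R|^2\le4|RR^\top|^2,$$

and the resulting bound extends to all laws by approximation. The tensor $T^\lambda$ results from applying a diagonal matrix of norm at most $\sqrt\lambda$ to each index of $\xi$. Hence $S_l=T^\lambda[e_l]$ satisfies $\sum_l|R^\top S_lR|^2\le4\lambda^3|RR^\top|^2$. By the singular value decomposition, any $H$ equals $R_1R_2^\top$ with $|R_iR_i^\top|=|H|$. Therefore

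$$\Big|\sum_l\langle H,S_lHS_l\rangle\Big|=\Big|\sum_l\langle R_1^\top S_lR_1,R_2^\top S_lR_2\rangle\Big|\le4\lambda^3|H|^2.$$

The map $H\mapsto\sum_lS_lHS_l$ is self-adjoint, so (ii) follows.

For symmetric $H$ we have $\kappa_0(H,H)=\operatorname{Var}\langle HX,X\rangle-2|H|^2$. For a symmetric 3-tensor $\zeta$ we have $\kappa_0(u,\zeta)=\operatorname{Cov}(\langle u,X\rangle,P)$, where $P=\zeta(X,X,X)-3\sum_{i,j}\zeta_{ijj}X_i$. By (F3), $E|\nabla P|^2\le72|\zeta|^2$. Thus (F1) and (F3) bound both matrix forms of $\kappa_0$, which gives (iii). For (iv), sum the squares of the entries having an index $i$ with $\lambda_i>\lambda$. □

For a random symmetric matrix $M$, put

$$\Phi(M,x)=p^{-1}E\operatorname{tr}(M-x)_+^2.$$

The quantity $|H_+|$ is the distance from $H$ to the negative semidefinite cone, so it is sublinear and monotone. We will use the following without comment, where $\Pi$ is an orthogonal projection:

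$$\Phi(M+M',x+x')\le2\Phi(M,x)+2\Phi(M',x'),\qquad p^{-1}E\#(M,x+w)\le w^{-2}\Phi(M,x),$$

$$\Phi(\Pi M\Pi,x)\le\Phi(M,x)\quad(x\ge0).$$

**Lemma A.2.** *Let $M=\sum_l\int_0^tH_l\,d\beta_l$, where the $H_l$ are adapted symmetric matrices of any size with $\sum H_l^2\preceq\sigma^2$ and $\sum|H_l|^2\le2\sigma^2p$. If $0<x\le1\le\ell$ and $\sigma^2t\le x^2/(5\ell)$, then $\Phi(M,x)\le e^{-2\ell}$.*

*Proof.* A divided difference of $\sinh$ is at most the average of $\cosh$ at its endpoints. So the Itô drift of $\Psi=\operatorname{tr}(\cosh qM-1)$ is at most

$$\tfrac12q^2\operatorname{tr}\big(\cosh(qM)\textstyle\sum H_l^2\big)\le\tfrac12q^2\sigma^2(\Psi+2p).$$

Hence $E\Psi\le2pe^{q^2\sigma^2t/2}$. Now use $(y-x)_+^2\le2q^{-2}e^{-qx}(\cosh qy-1)$ with $q=3\ell/x$. □

For a regular tensor this argument gives the variance $2\sigma^2$. The next lemma improves it to $\sigma^2$. The splitting into creation and annihilation operators is a known device; see Bandeira et al. (2026). The gain comes from the full symmetry of the tensor.

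**Lemma A.3.** *If $T$ is $1$-regular and $G\sim N(0,1)$ in $R^p$, then for $q\ge0$ and real $z$,*

$$E\,1(T[G]>z)\preceq2(1+q^2)e^{q^2/2-qz}.$$

*Proof.* Write $T_l=T[e_l]$. On $R^p$-valued polynomials in $G$, multiplication by $T[G]$ equals $\mathcal A+\mathcal A^*$, where

$$\mathcal Aw=\sum_lT_l\partial_lw,\qquad\mathcal A^*w=\sum_l(G_l-\partial_l)T_lw.$$

Let $w$ lie in the $n$th Hermite chaos, and put $J=(\partial_jw_i)$, so that $E|J|^2=n\|w\|_2^2$. Gaussian integration by parts and the symmetry of $T$ give

$$\|\mathcal A^*w\|_2^2=\sum_l\|T_lw\|_2^2+E\sum_{j,l}\langle T_l\partial_jw,T_j\partial_lw\rangle=\sum_l\|T_lw\|_2^2+E\sum_i\operatorname{tr}(T_iJT_iJ).$$

This is at most $(n+2)\|w\|_2^2$. For a constant unit vector $u$, expand $\langle u,(\mathcal A+\mathcal A^*)^{2d}u\rangle$ as a sum over Dyck paths of length $2d$. Each path contributes at most the product of $n+2$ over its upward steps $n\to n+1$.

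Add an initial upward step and a final downward step to each path. The resulting paths have length $2d+2$, and the same products arise from the weights $n+1$. With these weights the sum over all paths of that length is the normal moment $(2d+1)!!$. Thus $ET[G]^{2d}\preceq(2d+1)!!$, and $E\cosh(qT[G])\preceq(1+q^2)e^{q^2/2}$. Finally, $1(y>z)\le2e^{-qz}\cosh qy$. □

Fix $0<\delta<1/100$, and put $\Lambda=\delta^{-2}+2$ and $\rho=1-4\delta$. Choose $\tau_0>0$ small in terms of $\delta$, and then $\eta\le\delta\tau_0$ small in terms of both. Finally let $L$ be large. We write

$$x\lesssim y\quad\text{if}\quad x\le L^C(y+e^{-2L}).$$

Until the end of Part 4, constants and $o(1)$ terms may depend on $\delta,\tau_0,\eta$, but not on $p$, $X$ or $U$.

**Lemma A.4.** *Let $M$ be a random symmetric $p\times p$ matrix and $T$ a random $\sigma$-regular tensor. Given $(M,T)$, let $Z\prec N(0,s^2)$, where $\sigma^2s^2=\tau/L$ and $0<\tau\le\delta^2/32$. Let $q\ge0$ be bounded independently of $L$. If*

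$$\Phi(M,y)\lesssim e^{-L(a+q(y-x))}\quad\text{uniformly for }x-\delta\le y\le x,$$

*then $\Phi(M+T[Z],x)\lesssim e^{-L(a-q^2\tau/2)}$.*

*Proof.* By convexity we may take $Z$ normal and independent of $(M,T)$. By the hypothesis at $y=x$, we may replace $M$ by $\min(M,x)$. Put $P_y=1(M>y)$ and $Q_y=1(T[Z]>x-y)$. Then

$$M+T[Z]-x=\int_{-\infty}^\infty(P_y+Q_y-1)\,dy.$$

For two projections, the positive eigenvalues of $P+Q-1$ are the cosines of the principal angles, so $|(P+Q-1)_+|^2=\operatorname{tr}PQ$. Sublinearity gives

$$\Phi(M+T[Z],x)^{1/2}\le\int_{-\infty}^x(p^{-1}E\operatorname{tr}P_yQ_y)^{1/2}dy.$$

For $y\ge x-\delta/2$, use $p^{-1}E\operatorname{tr}P_y\le L^2\Phi(M,y-1/L)$. By Lemma A.3,

$$E[Q_y\mid M,T]\preceq\min\{1,\ 2(1+q^2\tau L)e^{L(q^2\tau/2-q(x-y))}\}.$$

The product of these two bounds is $\lesssim e^{-L(a-q^2\tau/2)}$.

For $z=x-y>\delta/2$, use $\operatorname{tr}P_y\le p$ and the bound $E[Q_y\mid M,T]\preceq Ce^{-z^2L/(4\tau)}$ from Lemma A.3. The square of this part of the integral is at most $Ce^{-\delta^2L/(16\tau)}\le Ce^{-2L}$. □

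**Part 2. Observation schemes.** In Parts 2–4 we assume that $X$ is bounded and centered, that $\Sigma\preceq1$, that $U$ has finitely many values, and that the law of $X$ given each value of $U$ is log-concave. These assumptions are removed in Part 5.

Put $h=\eta/L$ and $t_n=(\tau_0+n\eta)/L$, for those $n\ge0$ with $t_n\le2/(\delta L)$. The number of these times does not depend on $L$. A *scheme* is a process

$$d\theta(t)=\Pi(t)X\,dt+d\nu(t),\qquad\theta(0)=0,$$

where $\nu$ is a Brownian motion independent of $(X,U)$. Let $\mathcal F_t$ be the filtration of $\theta$. The orthogonal projection $\Pi(t)$ is adapted, right-continuous and nonincreasing. It starts at the identity and changes only at $t_1,t_2,\dots$. We call a change *pruning*. A subscript $n$ denotes the value at $t_n$.

The likelihood of $X=x$ is $\exp(\int\langle\Pi x,d\theta\rangle-\frac12\int|\Pi x|^2ds)$. By (F5), $\Pi(t)X$ is therefore $t$-strongly log-concave given $\mathcal F_t$, and also given $\mathcal G_t=\mathcal F_t\vee\sigma(U)$. Let $a(t),A(t),T(t),\kappa(t)$ be its first four cumulants given $\mathcal F_t$. In particular $A(t)\preceq1/t$.

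The innovation $d\beta=d\theta-a\,dt$ is a Brownian motion. Between prunings, the filtering equation (Liptser and Shiryaev, 2001) shows that the conditional cumulant generating function $K$ satisfies

$$dK(z)=\langle\nabla K(z)-a,d\beta\rangle-\tfrac12|\nabla K(z)-a|^2dt.$$

Comparing powers of $z$ gives

$$da=A\,d\beta,\qquad dA=T[d\beta]-A^2dt,\qquad dT=\kappa[d\beta]-A\circ T\,dt. \tag{A.1}$$

Here $A\circ T$ is the sum of the three tensors obtained by applying $A$ to one index of $T$.

The next lemma follows the method of Guan (2024).

**Lemma A.5.** *Let $0<s<t$, with no pruning in $(s,t]$. Let $1\le\lambda\le\Lambda$ and $0<w\le1$, and suppose that $z=w^2/(6144\Lambda^3(t-s))\ge1$. Then*

$$\Phi(A(t),\lambda+w)\le8(t/s)^{96}\{\Phi(A(s),\lambda)+e^{-z}\}.$$

*Proof.* Let $f(y)=e^y$ for $y\le0$ and $f(y)=1+y+y^2/2$ for $y\ge0$. Put $q=4z/w$. Let $c(u)$ increase linearly from $\lambda+w/2$ at time $s$ to $\lambda+w$ at time $t$, and set $\psi(u,y)=q^{-2}f(q(y-c(u)))$. Primes denote derivatives in $y$.

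The function $\psi''$ is nonnegative and nondecreasing. Bound each term in Itô's formula using the largest of its three eigenvalues. By Lemma A.1(i), the second order term for $\operatorname{tr}\psi(u,A(u))$ is

$$\frac12\sum_{i,j,l}\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}T_{ijl}^2\le12\sum_i\lambda_i^3\psi''(\lambda_i).$$

If $\lambda_i\le2c(u)\le4\Lambda$, then $12\lambda_i^3\psi''\le768\Lambda^3q\psi'=-\partial_u\psi$. If $\lambda_i>2c(u)$, then $\psi''=1$, $\psi\ge\lambda_i^2/8$ and $\lambda_i\le1/u$, so $12\lambda_i^3\psi''\le96\psi/u$. The drift $-A^2$ contributes a nonpositive term. Hence $E\operatorname{tr}\psi$ grows by a factor of at most $(t/s)^{96}$. It remains to note that

$$\psi(t,y)\ge\tfrac12(y-\lambda-w)_+^2,\qquad\psi(s,y)\le4(y-\lambda)_+^2+e^{-z}.\qquad\square$$

For $t\le t_0$, apply the lemma on the intervals $[2^{-j-1}t,2^{-j}t]$, with $w_j$ proportional to $2^{-j/4}$ and $\sum_jw_j=\delta/2$. If $\tau_0$ is small, then $z_j\ge3L\,2^{j/2}$. Thus

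$$\Phi(A(t),1+\delta)\le\sum_{j<J}C^{j+1}e^{-z_j}+C^J\Phi(A(2^{-J}t),1+\delta/2).$$

Since $X$ is bounded, $A(s)\preceq1+\int_0^sT[d\beta]$ with bounded $T$. By Lemma A.2, the last term tends to zero as $J\to\infty$. Consequently

$$\Phi(A(t),1+\delta)\lesssim0\qquad(t\le t_0). \tag{A.2}$$

Put $\omega_n=\sup_{t<t_n}p^{-1}E\#(A(t),\Lambda)$. By (A.2), and Lemma A.5 with $w=1/2$ and $\eta$ small,

$$\omega_n\lesssim\max_{j<n}\Phi(A_j,\Lambda-1), \tag{A.3}$$

where an empty maximum is zero.

**Part 3. Sharp counts of large eigenvalues.** Define a linearized covariance by

$$M_0=\min(A_0,1+\delta),\qquad M_{n+1}=\Pi_{n+1}(M_n+T_n^\Lambda[Z_n])\Pi_{n+1},\qquad Z_n=\theta_{n+1}-\theta_n-ha_n.$$

Since $Z_n=h(\Pi_nX-a_n)+\nu_{n+1}-\nu_n$, (F5) gives $Z_n\prec N(0,(1+\delta)h)$ conditionally on $\mathcal F_{t_n}$.

**Lemma A.6.** *For every scheme and every $x\ge0$,*

$$\Phi(A_n,x+\delta)\lesssim\Phi(M_n,x)+\omega_n,\qquad\omega_n\lesssim\max_{j<n}\Phi(M_j,\Lambda-2).$$

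*Proof.* For $j<n$ and $t\in[t_j,t_{j+1})$, put $\Delta(t)=T(t)-T_j^\Lambda$. By (A.1),

$$Z_j=\int_{t_j}^{t_{j+1}}(1+(t_{j+1}-t)A)\,d\beta.$$

Dropping the drift $-A^2$ and using induction, we obtain $A_n\preceq M_n+\Pi_n\mathcal E\Pi_n$, where

$$\mathcal E=(A_0-1-\delta)_++\sum_{j<n}\int_{t_j}^{t_{j+1}}\big\{\Delta[d\beta]-(t_{j+1}-t)T_j^\Lambda[A\,d\beta]\big\}. \tag{A.4}$$

We first bound $\Delta$. By (A.1),

$$\Delta(t)=(T_j-T_j^\Lambda)+\int_{t_j}^t\kappa[d\beta]-\int_{t_j}^tA\circ T\,ds.$$

Drop the first term, and replace $\kappa,T$ in the integrals by $\kappa^\Lambda,T^\Lambda$. By Lemma A.1(iv) and $\|A\|\le L/\tau_0$, the change has $p^{-1}E|\cdot|^2\lesssim\omega_n$.

View the two remaining integrals as $p\times p^2$ matrices. The time integral has operator norm $O(h)$. To the stochastic integral $D$, apply Lemma A.2 through the symmetric matrix $\left(\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right)$. By Lemma A.1(iii), its conditions hold with $\sigma^2=C\Lambda^4$, $\ell=L$ and $x=\zeta:=\eta^{1/4}$, if $\eta$ is small. Thus the singular values $s_i$ of $\Delta(t)$ satisfy

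$$p^{-1}E\sum_i(s_i-2\zeta)_+^2\lesssim\omega_n. \tag{A.5}$$

The $s_i^2$ are the eigenvalues of $\sum_l\Delta[e_l]^2$. Let $Q$ be the spectral projection of this matrix for $[0,16\zeta^2]$. Then

$$\sum_l(Q\Delta[e_l]Q)^2\preceq16\zeta^2,\qquad\sum_l|\Delta[e_l]-Q\Delta[e_l]Q|^2\le2\sum_{s_i>4\zeta}s_i^2\le8\sum_i(s_i-2\zeta)_+^2.$$

In (A.4), drop the first term and replace $\Delta[d\beta]$ by $Q\Delta[d\beta]Q$. By (A.2), (A.5) and Itô's isometry, the change has $p^{-1}E|\cdot|^2\lesssim\omega_n$. What remains is a martingale with

$$\sigma\le4\zeta+(8\Lambda^3)^{1/2}\eta/\tau_0\le5\zeta,$$

run for a time at most $2/(\delta L)$. For small $\eta$, Lemma A.2 applies with $x=\delta$ and $\ell=L$. Hence $\Phi(\mathcal E,\delta)\lesssim\omega_n$, which proves the first assertion. The second follows by induction from (A.3) and the first with $x=\Lambda-2$. □

**Lemma A.7.** *For every scheme and $t_0\le t\le1/(\delta L)$,*

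$$p^{-1}E\#(A(t),\Lambda)\lesssim e^{-\rho^2/(2t)}.$$

*Proof.* Put $g(y)=(1+4\delta)^{-1/2}-(y+3\delta)^{-1/2}$, and fix $q\ge0$. We prove by induction that

$$\Phi(M_n,x)\lesssim\exp\{-L(qg(x)-(1+\delta)q^2n\eta/2)\},\qquad1\le x\le\Lambda-2. \tag{A.6}$$

For $x\le1+\delta$ this holds because $g(x)\le0$ and $E|M_n|^2\le Cp$. For $x>1+\delta$ and $n=0$, the left side vanishes.

For the inductive step, let $x>1+\delta$ and $\lambda=x+2\delta$. By Lemma A.1(iv),

$$p^{-1}E|(T_n^\Lambda-T_n^\lambda)[Z_n]|^2\lesssim\Phi(A_n,x+\delta).$$

By Lemma A.6 and the inductive hypothesis, this is $\lesssim$ the right side of (A.6). It therefore suffices to treat $M_n+T_n^\lambda[Z_n]$. On $[x-\delta,x]$ we have $g(y)\ge g(x)+(y-x)/(2\lambda^{3/2})$. Apply Lemma A.4 with slope $q/(2\lambda^{3/2})$ and $\tau=4\lambda^3(1+\delta)\eta$. The loss in the exponent is $(1+\delta)q^2\eta/2$, which proves (A.6).

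Now let $t\in[t_n,t_{n+1})$, and take $q=g(\Lambda-2)/((1+\delta)Lt_n)$. This number does not depend on $L$. By Lemma A.6 and (A.6),

$$\omega_{n+1}\lesssim\exp\{-g(\Lambda-2)^2/(2(1+\delta)t_n)\}.$$

Since $g(\Lambda-2)\ge1-3\delta\ge\rho\sqrt{1+\delta}$, the lemma follows. □

**Lemma A.8.** *For every scheme, every $t_n\le2/L$ and every $\mathcal F_{t_n}$-measurable $1$-regular tensor $S$,*

$$\Phi(L^{-1}S[\Pi_nX-a_n],\,1+9\delta)\lesssim e^{-(1+\delta)L}.$$

*Proof.* We may assume that there is no pruning after $t_n$, so that $a(\infty)=\Pi_nX$. For $0\le u\le u_0=1/(Lt_n)$, put

$$R(u)=L^{-1}S[a(1/(Lu))-a_n].$$

We first show that

$$\Phi(R(u),\delta)\lesssim e^{-L(\rho^2u/2-\delta)}. \tag{A.7}$$

For $u\le\delta$ this follows from $E|R(u)|^2\le2p$. For $u>\delta$, split

$$da=A1(A\le\Lambda)\,d\beta+A1(A>\Lambda)\,d\beta.$$

The first part of $R(u)$ has $\Phi(\cdot,\delta)\le e^{-2L}$, by Lemma A.2. The second has $p^{-1}E|\cdot|^2\lesssim e^{-\rho^2Lu/2}$, by Itô's isometry and Lemma A.7. This proves (A.7).

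Take a grid $u_0>u_1>\dots>u_J=0$ of mesh at most $\delta^2/32$, independent of $L$. We claim that

$$\Phi(R(u_j),x)\lesssim\exp\{-L(\rho(x-2\delta)+\rho^2u_j/2-\delta)\},\qquad\delta\le x\le2.$$

This is trivial for $j=0$, and for $x\le2\delta$ it follows from (A.7). By (F6), $R(u_{j+1})=R(u_j)+S[Z]$, where conditionally $Z\prec N(0,(u_j-u_{j+1})/L)$. So Lemma A.4 with $q=\rho$ gives the inductive step for $x>2\delta$. Finally take $j=J$ and $x=1+9\delta$, and note that $\rho(1+7\delta)-\delta\ge1+\delta$. □

**Part 4. The information bound.** Write $b=B(X,U)$ and $I=I(X;U)$. We prove that, for large $L$,

$$b\ge pe^{-L}\quad\text{implies}\quad I\ge(1-18\delta)\,b/L. \tag{A.8}$$

We may assume that $I\le b/L$. For any scheme, put

$$v(t)=E[\Pi(t)X\mid\mathcal G_t]-a(t),\qquad b(t)=E|v(t)|^2.$$

Then $b(0)=b$ and

$$E[v(t)v(t)^\top\mid\mathcal F_t]\preceq A(t)\preceq1/t. \tag{A.9}$$

The probabilities $\pi_u=P(U=u\mid\mathcal F_t)$ satisfy $d\pi_u=\pi_u\langle v_u,d\beta\rangle$, where $v_u$ is the value of $v$ when $U=u$. Their entropy therefore decreases at the mean rate $b(t)/2$, as in Duncan (1970). By the data processing inequality,

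$$I\ge\frac12\int_0^\infty b(t)\,dt. \tag{A.10}$$

The process $d\beta-v\,dt$ is a $\mathcal G$-Brownian motion. Hence, between prunings, $dv+Av\,dt$ is a $\mathcal G$-martingale differential. Suppose that there is no pruning in $(s,t]$, and solve $\dot Y=YA$ with $Y(s)=1$. Then $Y(t)$ is $\mathcal F_t$-measurable, and

$$v(s)=E[Y(t)v(t)\mid\mathcal G_s],\qquad\|Y(t)\|\le t/s. \tag{A.11}$$

In particular $s^2b(s)\le t^2b(t)$. Applying (A.10) to the scheme that stops pruning at time $s$ gives $b(s)\le2I/s$. Thus $b(s)=O(b)$ for $s\ge t_0$.

We now choose the scheme. Put $n_*=\lfloor(1-15\delta)/\eta\rfloor$ and

$$\lambda_0=1+\delta,\qquad\sigma_n=2(\lambda_n+2\delta)^{3/2},\qquad\lambda_{n+1}=\lambda_n+(1+12\delta)\sigma_n\eta.$$

By convexity, $(\lambda_n+2\delta)^{-1/2}$ decreases by at most $(1+12\delta)\eta$ at each step. Hence $\lambda_n\le\Lambda-2$ for $n\le n_*$. For $n<n_*$, set

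$$\Pi_{n+1}=\Pi_n-1(M_n+T_n^\Lambda[Z_n]>\lambda_{n+1}),$$

and do no pruning afterwards. The matrix $M_n+T_n^\Lambda[Z_n]$ is supported on the range of $\Pi_n$, so this defines a scheme. It has $M_n\preceq\lambda_n$, and Lemma A.6 gives

$$\omega_n\lesssim0,\qquad\Phi(A_n,\lambda_n+\delta)\lesssim0\qquad(n\le n_*). \tag{A.12}$$

The main claim is that pruning removes almost none of $v$:

$$\|(\Pi_n-\Pi_{n+1})v_n\|_2^2=o(b)\qquad(n<n_*). \tag{A.13}$$

To prove it, fix $n$ and continue the observation after $t_n$ without pruning. For $s\ge h$, put

$$\hat X_s=\frac{\theta(t_n+s)-\theta_n}{s}-a_n,\qquad H_s=M_n+hT_n^\Lambda[\hat X_s],\qquad H=M_n+hT_n^\Lambda[v_n].$$

Thus $H_h=M_n+T_n^\Lambda[Z_n]$. Let $f:R\to[0,1]$ be smooth, equal to $0$ up to $\lambda_n+(1+11\delta)\sigma_n\eta$, and equal to $1$ from $\lambda_{n+1}$ on. It can be chosen independently of $L$.

Given $\mathcal G_{t_n}$, the vector $\hat X_s$ has mean $v_n$ and covariance at most $1/t_n+1/s\le2/h$. This is where log-concavity given $U$ is used. Hence

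$$E[(H_s-H)^2\mid\mathcal G_{t_n}]\preceq16\Lambda^3h.$$

In Duhamel's formula

$$(e^{izH_s}-e^{izH})v_n=i\int_0^ze^{i(z-y)H_s}(H_s-H)e^{iyH}v_n\,dy,$$

the vector $e^{iyH}v_n$ is $\mathcal G_{t_n}$-measurable. So the left side has $L_2$ norm at most $C|z|\sqrt{hb}$. The Fourier transform of $f'$ is integrable, and Fourier inversion gives

$$\|(f(H_s)-f(H))v_n\|_2\le C\sqrt{b/L}\qquad(s\ge h). \tag{A.14}$$

Now take $s=L^{-1/2}$. Then $\hat X_s=\Pi_nX-a_n+G$, with an independent $G\sim N(0,\sqrt L)$. The tensor $S=T_n^{\lambda_n+2\delta}/\sigma_n$ is $1$-regular, and

$$H_s=M_n+\sigma_n\eta\{L^{-1}S[\Pi_nX-a_n]+L^{-1}S[G]\}+h(T_n^\Lambda-\sigma_nS)[\hat X_s].$$

The last term has $p^{-1}E|\cdot|^2\lesssim0$, by (A.12) and Lemma A.1(iv). Also $\Phi(L^{-1}S[G],\delta)\le e^{-2L}$, by Lemma A.2. With $M_n\preceq\lambda_n$ and Lemma A.8, we obtain

$$\Phi(H_s,\lambda_n+(1+10\delta)\sigma_n\eta)\lesssim e^{-(1+\delta)L}.$$

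Since $b\ge pe^{-L}$, it follows that $E|f(H_s)|^2\le L^Ce^{-\delta L}b$.

Put $t=t_n+s$ and $V=Y(t)v(t)$, with $Y$ started at $t_n$. The matrices $f(H_s)$ and $Y(t)$ are $\mathcal F_t$-measurable. So (A.9) and (A.11) give

$$\|f(H_s)V\|_2^2\le\frac t{t_n^2}E|f(H_s)|^2=o(b),\qquad\|V\|_2^2\le\frac{2It}{t_n^2}=O(b\sqrt L).$$

Since $v_n=E[V\mid\mathcal G_{t_n}]$ and $f^2\le f$, we conclude from (A.14) that

$$\|f(H)v_n\|_2^2\le E\langle f(H)v_n,V\rangle\le\|v_n\|_2\|f(H_s)V\|_2+C\sqrt{b/L}\,\|V\|_2=o(b).$$

Finally, $|(\Pi_n-\Pi_{n+1})v_n|\le|f(H_h)v_n|$. Applying (A.14) with $s=h$ proves (A.13).

We return to the pruned scheme and show that $b(t_n)\ge(1-o(1))b$ for $n\le n_*$. For $t\le t_0$, Itô's formula and (A.9) give

$$b'(t)\ge-2E\langle Av,v\rangle\ge-4b(t)-2E\operatorname{tr}A^21(A>2).$$

By (A.2), $b(t_0)\ge(1-o(1))b$. For $t_0\le t<t_{n_*}$, (A.9) and (A.12) give

$$E|Av|^2\le\Lambda^2b(t)+t^{-3}E\#(A(t),\Lambda)=O(b).$$

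Together with (A.13), this yields

$$E\langle v_{n+1},v_n\rangle=b(t_n)-\int_{t_n}^{t_{n+1}}E\langle Av,v_n\rangle\,dt-E\langle v(t_{n+1}-),(\Pi_n-\Pi_{n+1})v_n\rangle=b(t_n)+o(b).$$

The left side is at most $\{b(t_{n+1})+b(t_n)\}/2$. Hence $b(t_{n+1})\ge b(t_n)-o(b)$. The number of steps is fixed, so $b(t_n)\ge(1-o(1))b$ for all $n\le n_*$.

On each interval $[t_n,t_{n+1})$ with $n<n_*$, and on $[t_{n_*},\infty)$ with $n=n_*$, we have $b(t)\ge(t_n/t)^2b(t_n)$. Therefore (A.10) gives

$$I\ge(1-o(1))\frac b2\Big(\frac{n_*h}{(1+\delta)^2}+t_{n_*}\Big)\ge(1-18\delta)\frac bL.$$

This proves (A.8).

**Part 5. Removal of the assumptions.** Choose $\delta$ with $(1-18\delta)^{-1}\le1+\gamma$. Under the assumptions of Part 2, (A.8) gives

$$B(X,U)\le(1+\gamma)L\,I(X;U)+pe^{-L}\qquad\text{when }\Sigma\preceq1. \tag{$*$}$$

To remove log-concavity given $U$, we use one step of the iteration of Blahut (1972). Put $t=1/((1+\gamma)L)$, $\pi_u=P(U=u)$ and $m_u=E[X\mid U=u]$. Define $U'$ by

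$$P(U'=u\mid X=x)=\pi_u\exp\{t(2\langle m_u,x\rangle-|m_u|^2)-\phi(x)\},$$

where $\phi$ is the normalizing function. Since $\phi$ is convex, $X$ is log-concave given $U'$. The Gibbs variational inequality, which is an equality for $U'$, gives

$$tB(X,U)-I(X;U)\le E\phi(X)\le tB(X,U')-I(X;U').$$

So $(*)$ for $U'$ implies $(*)$ for $U$.

To remove boundedness, condition on $|X|\le R$. The conditioned pair has information at most $I(X;U)/P(|X|\le R)$. Its covariance and its between-cluster variance converge as $R\to\infty$, so $(*)$ passes to the limit after centering and rescaling. A general $U$ is handled by approximating $E[X\mid U]$ in $L_2$ through finite sub-σ-fields of $\sigma(U)$.

It remains to replace $p$ by the trace. Normalize $\|\Sigma\|=1$, so that $\operatorname{tr}\Sigma=r$. Let $P_j$ project onto the eigenvalues in $(2^{-j-1},2^{-j}]$. Its rank $n_j$ is at most $2^{j+1}r$. Fix $J\ge1$. Apply $(*)$ to $\sum_{j<J}P_jX$, which has dimension at most $2^Jr$, with $L+J+1$ in place of $L$. For $j\ge J$, apply it to $2^{j/2}P_jX$ with $L+j+2$. Adding the results gives

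$$B(X,U)\le\{(1+\gamma)(1+2^{1-J})L+C_{J,\gamma}\}\,I(X;U)+re^{-L}.$$

Taking $J$ and then $L_0$ large, and renaming $\gamma$, proves (2.1). □

### Proof of Theorem 2.2

We first record Shannon's lower bound. Among laws on $R^d$ with mean norm $w$, the entropy is largest for the density proportional to $e^{-d|y|/w}$. By Stirling's formula, this entropy is at most $\log\{\sqrt2\,w^d(2\pi e/d)^{d/2}\}$. If $U$ has $k$ values, then $\operatorname{Ent}(Y-a_U)\ge\operatorname{Ent}(Y)-\log k$. Hence

$$E|Y-a_U|\ge\sqrt{d/(2\pi e)}\;e^{\operatorname{Ent}(Y)/d}(\sqrt2k)^{-1/d}. \tag{A.15}$$

Normalize $\|\Sigma\|=1$. Fix $k$ centers, and let $U$ be the index of the nearest one. The distance to the nearest center is a 1-Lipschitz function, so (F1) gives

$$(E|X-a_U|)^2\ge E|X-a_U|^2-C\ge r-B(X,U)-C. \tag{A.16}$$

Suppose first that $\log k\le r/\sqrt{\log r}$. Apply Theorem 2.1 with $L=\log(r/\log k)$, which tends to infinity with $r$. It gives $B(X,U)+C\le(1+o(1))L\log k=o(r)$, uniformly in this range. Since $L\le\log r+1$,

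$$\log(\sqrt r/W_k)\le(1+o(1))\frac{\log r}{2r}\log k.$$

Suppose next that $\log k>r/\sqrt{\log r}$. With $P_j$ and $n_j$ as in Part 5, we have $\sum_j2^{-j}n_j\ge r$. The blocks with $n_j>r/4$ contribute at least $r/2$ to this sum. For each of them, (A.15) and (F2) give

$$E|P_j(X-a_U)|\ge c_0(2^{-j}n_j)^{1/2}k^{-4/r},$$

with $c_0>0$ universal. By Jensen's inequality, $(E|X-a_U|)^2\ge\sum_j(E|P_j(X-a_U)|)^2$. Therefore

$$\log(\sqrt r/W_k)\le C+\frac{4\log k}r\le\frac{4+C\sqrt{\log r}}r\log k.$$

This proves (2.2). Since $W_1\le\sqrt r$, the upper bound on $\bar\varepsilon$ follows.

For the exponential distribution of Example 3.2, we have $W_p^2\le p-(\log p-1)^2$, while $W_1^2\ge p-C$ by (A.16). Hence $\varepsilon_p\ge(1-o(1))\log p/(2p)$. □

### Proof of Theorem 2.3

By affine invariance, let $X$ have identity covariance. Let $y_1,\dots,y_p$ be the eigenvalues of $\operatorname{Cov}(E[X\mid U])$. We must bound $-\sum_i\log(1-y_i)$.

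Fix $0<\gamma<1$. Let $Y$ be the projection of $X$ onto the eigenvectors with $y_i>\gamma$, and let $d$ be its dimension. Apply Theorem 2.1 to $Y$, with a fixed $L\ge L_0$ satisfying $e^{-L}\le\gamma/2$. This gives $\gamma d\le2L\log k+\gamma d/2$, so $d\le C_\gamma\log k$. By (F2) and the maximal entropy property of the normal law,

$$\log k\ge\operatorname{Ent}(Y)-\operatorname{Ent}(Y\mid U)\ge-Cd-\frac12\sum_{y_i>\gamma}\log(1-y_i).$$

Thus the eigenvalues above $\gamma$ contribute at most $C'_\gamma\log k$. By Theorem 2.1 with $L=\log p$, the others contribute at most

$$\frac{B(X,U)}{1-\gamma}\le\frac{(1+\gamma)\log p\,\log k+1}{1-\gamma}.$$

Hence $\alpha_p\le(1+o(1))\log p$. Conversely, $-\sum_i\log(1-y_i)\ge B(X,U)$, and (3.1) with $k=p$ gives $\alpha_p\ge(\log p-1)^2/\log p$. □

### Proof of Theorem 2.4

For a vector with identity covariance, the Cauchy–Schwarz inequality gives $|E[X\mid U=u]-EX|^2\le1/P(U=u)$. So $B(X,U)\le k$ when $U$ has $k$ values. With (A.16), for bounded $k$ and large $p$,

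$$\sqrt{p-k-C}\le\min_iW_k(F_i)\le W_k(F)\le\sqrt{p+D_k}. \tag{A.17}$$

The middle inequality holds for all $k$. Also $W_m(F)\le\sqrt p$. Put

$$G_k=2p\log\frac{w(k)W_k(F)}{w(m)W_m(F)}=c\log p\,\log\frac km+2p\log\frac{W_k(F)}{W_m(F)}.$$

(i) We show that $G_k>0$ for $k\ne m$. Choose $c_1\in(1,c)$, and $k_1>m$ such that $c\log(k/m)>c_1\log k$ for $k\ge k_1$. For these $k$, (2.2) applied to each $F_i$ gives $G_k>0$. For $m<k<k_1$, (A.17) gives $G_k\ge c\log p\log(k/m)-O(1)>0$.

Now let $k<m$. Fix $k$ centers, and put $d_i=\min_j|\mu_i-a_j|$. For $X\sim F_i$, let $U$ be the index of the nearest center, and let $s^2=E|a_U-\mu_i|^2\ge d_i^2$. Then

$$E|X-a_U|^2\ge p+s^2-2s\sqrt m\ge p-m+(d_i-\sqrt m)_+^2.$$

Replace $d_i$ by $d_i'=\min(d_i,\log p)$, apply (F1), and expand the square root. For any fixed $\gamma\in(0,1)$, the mean distance under $F$ is at least

$$\sqrt p\,\Big\{1+\frac{(1-\gamma)\sum_i\pi_id_i'^2-O(1)}{2p}\Big\}.$$

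For large $p$,

$$\sum_i\pi_id_i'^2\ge\min\{D_k,\ \min_i\pi_i\log^2p\}\ge c'\log(m/k)\log p.$$

Choosing $\gamma$ with $(1-\gamma)c'>c$ gives $G_k>0$.

(ii) By (A.17), $G_k\le-c\log p\log(m/k)+D_k+O(1)<0$.

(iii) Use the $p$ centers of Example 3.2 in each component. Then $W_{mp}(F)^2\le p-(\log p-1)^2$. With (A.17),

$$G_{mp}\le c\log^2p-(\log p-1)^2+O(1)<0.\qquad\square$$
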